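# Scalable Cost Estimation and Demand Compression for Autonomous Mobility-on-Demand via Vehicle Conservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal cost of an Autonomous Mobility-on-Demand (AMoD) system, which must route both passengers and empty vehicles. AMoD routing is usually regarded as a harder version of the traffic assignment problem (TAP). We show that in two respects it is easier. Throughout, the network is any strongly connected directed graph with $n$ vertices and $m$ edges, the demand has description size $M$, and the data are polynomially bounded.

First, for fixed travel times, a randomized algorithm estimates the optimal AMoD cost within a factor $1\pm\varepsilon$ in time $\tilde O(M+m/\varepsilon^2)$ plus one minimum-cost flow computation. With BPR congestion the time is $\tilde O(M)+\omega m^{1+o(1)}/\varepsilon^2$, where $\omega\ge1$ bounds the ratio of total demand to smallest capacity. In contrast, under the Orthogonal Vectors conjecture, approximating the TAP cost of a product-form demand within any polynomial factor takes time $m^{2-o(1)}$, even when $\omega=1$.

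Second, every AMoD demand can be replaced by $\tilde O(n\sqrt m/\varepsilon^2)$ reweighted requests while preserving the achievable link flows within a factor $1+\varepsilon$, at every level of congestion. For small constant $\varepsilon$ this is tight up to logarithmic factors, whereas TAP can require $\Omega(n^2)$ requests on a sparse network.

## I. Introduction

An AMoD operator carries passengers to their destinations and *rebalances* the empty vehicles towards new passengers. The most basic quantity attached to such a system is its optimal cost, the least total driving time per unit of time. By Little's law, this is also the smallest fleet that can serve the demand in steady state [2].

Solovey, Salazar and Pavone [1] compute congestion-aware AMoD solutions by reducing the problem to TAP and applying the Frank-Wolfe algorithm. Every iteration finds a shortest path for every request, and their running times grow in proportion to the number of requests. On a general sparse directed network, even one such pass takes essentially quadratic time with known methods.

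That approach treats rebalancing as a complication to be removed. We use it as a source of structure. Since vehicles are conserved, the traffic crossing a cut in one direction must return in the other. A cut that is expensive to cross backwards therefore carries little traffic in either direction. Such cuts confine most of our shortest-path searches to small parts of the network.

*Statement of contributions:* For strongly connected directed networks with polynomially bounded data, we prove the following.

1. For fixed travel times and any number of requests, the optimal AMoD cost can be estimated within $1\pm\varepsilon$ in randomized time $\tilde O(M+m/\varepsilon^2)+m^{1+o(1)}$ (Theorem 1). To the best of our knowledge, no truly subquadratic bound was known for sparse directed networks, even for a constant factor.
2. With congestion, the cost and an implicit near-optimal routing plan with complete rebalancing can be found in randomized time $\tilde O(M)+\omega m^{1+o(1)}/\varepsilon^2$ (Theorem 2). This is almost linear when the demand-to-capacity ratio $\omega$ and $1/\varepsilon$ are $m^{o(1)}$.
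3. For arbitrary capacities, $\tilde O(n\sqrt m/\varepsilon^2)$ requests suffice to represent any AMoD demand within $1+\varepsilon$, and they can be chosen without seeing the network (Theorem 3).
4. Neither fast cost estimation nor compression extends to TAP. For estimation this assumes the Orthogonal Vectors conjecture and uses product-form demand (Theorem 4). For compression it is unconditional (Theorem 5).

*Organization:* Section II reviews related work and Section III defines the model. Section IV contains the main algorithm, and Section V extends it to congestion. Section VI treats compression, and Section VII gives the lower bounds. Section VIII lists open questions.

## II. Related Work

Network-flow models of AMoD, and the expression of fleet size as passenger time plus rebalancing time, go back to Pavone et al. [2]. Rossi et al. [3] use vehicle conservation across cuts to study feasibility. For TAP, contraction hierarchies make Frank-Wolfe very fast on real roads [4], but they give no subquadratic guarantee on general networks.

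For directed concurrent flow with $k$ commodities, approximation schemes run in time $\tilde O((m+k)n/\varepsilon^2)$ [5] and $km^{1+o(1)}/\varepsilon$ [6]. Both bounds are quadratic on sparse networks with $\Theta(n)$ origins. Single-commodity minimum-cost flow with polynomially bounded integer data takes deterministic time $m^{1+o(1)}$ [7], and we use this for rebalancing.

The closest work to Theorem 1 estimates sums of distances in symmetric metrics by sampling [8, 9]. In undirected graphs, an approximate distance oracle [10] supplies suitable sampling probabilities for any list of pairs. This route is closed in directed graphs, where any finite approximation of $n$ individual distances takes time $m^{2-o(1)}$ under the $k$-cycle hypothesis [11]. Round-trip distances are no substitute, since on a directed cycle they can overestimate the AMoD cost by a factor $n$. Our main tool is the directed low-diameter decomposition of Bernstein, Nanongkai and Wulff-Nilsen [12].

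The outer loop of Section V is a sampled method of successive averages, in the spirit of [13, 14]. Its new ingredient is the evaluation of the cost. Section VI borrows the decompose-and-sample scheme of Spielman and Teng [15]. Cut sparsifiers of undirected and balanced directed graphs [16, 17] have near-linear size, but Theorem 5 shows that preserving routings takes polynomially more requests than preserving cuts.

## III. Preliminaries

The road network is a simple, strongly connected directed graph $G=(V,E)$ with $n$ vertices and $m$ edges. For lengths $\ell\in\mathbb R_+^E$, let $d_\ell(u,v)$ be the distance from $u$ to $v$.

Passengers travel from $u$ to $v$ at rate
$$\lambda(u,v)=\sum_j\alpha_j(u)\beta_j(v),$$
where the $\alpha_j,\beta_j$ are nonnegative integer vectors with $M$ nonzero entries in total. An ordinary list of requests, as in [1], uses one term with two nonzero entries per request. A single dense term is a *product-form* demand. The *mass* of a set of requests is the sum of their rates, and $\Lambda$ is the total mass. We assume that some request has $u\ne v$.

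### A. Traffic Assignment

An edge $e$ carrying flow $x_e$ has travel time $c_e(x_e)$. Put
$$f_e(x)=xc_e(x),\qquad \pi_e=f_e',\qquad F(x)=\sum_e f_e(x_e).$$

**Definition 1.** A *passenger flow* is a sum, over all pairs $(u,v)$, of nonnegative $u$–$v$ flows of value $\lambda(u,v)$. TAP asks for a passenger flow minimizing $F$.

We assume that each edge has a capacity $\kappa_e\ge1$, that $\pi_e(0)\ge1$, and that for a constant $b$,
$$0\le (x+\kappa_e)\,\pi_e'(x)\le b\,\pi_e(x)\qquad(x\ge0).\tag{1}$$

This covers the Bureau of Public Roads (BPR) function with exogenous traffic used in [1], namely $c_e(x)=\phi_e(1+0.15s^4)$ with $s=(x+x_e^{\rm exo})/\kappa_e$. Indeed,
$$(x+\kappa_e)\pi_e'(x)\le3\phi_e(s^4+s^3)\le40\pi_e(x).$$
We write $\omega=\max\{1,\Lambda/\min_e\kappa_e\}$.

### B. Autonomous Mobility-on-Demand

**Definition 2.** A *rebalancing flow* is a nonnegative flow with net outflow $\sum_u(\lambda(u,v)-\lambda(v,u))$ at every vertex $v$. An *AMoD flow* is the sum of a passenger flow and a rebalancing flow. OPT denotes the minimum of $F$ over AMoD flows.

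Every AMoD flow is a circulation. For fixed travel times $\ell$, let $R(\ell)$ be the least cost of a rebalancing flow. The optimal TAP and AMoD costs are then
$$D(\ell)=\sum_{u,v}\lambda(u,v)d_\ell(u,v)\qquad\text{and}\qquad A(\ell)=D(\ell)+R(\ell).$$
As the minimum of $\langle\ell,x\rangle$ over AMoD flows, $A$ is monotone, concave and homogeneous.

### C. Discussion

We assume that $M$, the rates, the travel times and the values $\pi_e(0)$ are at most $m^{O(1)}$, and that $1/m\le\varepsilon\le1/4$. Arithmetic operations and evaluations of $f_e$ and $\pi_e$ take unit time. The notation $\tilde O$ hides powers of $\log m$. "With high probability" means with probability $1-m^{-c}$, for any desired constant $c$.

We use one standard tail bound.

**Lemma 1 (Concentration).** *Let $\xi_1,\dots,\xi_k\in[0,\nu]$ be random variables revealed in sequence. Put $X=\sum_j\xi_j$ and $\bar X=\sum_j\mathbf E[\xi_j\mid\text{past}]$. For $\delta\in(0,1]$ and $a>0$,*
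$$\Pr\big[|X-\bar X|>\delta\bar X+a\big]\le2e^{-\delta a/\nu}.$$

*Proof.* By convexity, $\mathbf E[e^{s\xi_j/\nu}\mid\text{past}]\le\exp\big((e^s-1)\mathbf E[\xi_j\mid\text{past}]/\nu\big)$. Hence $\mathbf E\exp\big((sX-(e^s-1)\bar X)/\nu\big)\le1$. Apply Markov's inequality with $s=\pm\delta$, using $e^s-1\le s+s^2$. ∎

## IV. AMoD with Fixed Travel Times

In this section the lengths are positive integers until stated otherwise, and we drop $\ell$ from the notation. Fix a shortest route for every request. Let $z$ be the resulting passenger flow plus an optimal rebalancing flow, so that $\langle\ell,z\rangle=A$. This flow appears only in the analysis.

A small random sample of requests does not estimate $D$, because a few long trips may account for most of it. We therefore take a large sample, possibly with more than $n$ requests, and show that the long trips in it can be found quickly.

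### A. Ordered partitions

An *ordered partition* is a sequence of clusters $C_1,\dots,C_q$ that partitions $V$. Its *prefixes* are the sets $C_1\cup\dots\cup C_i$. An edge is *backward* if it leads from a later cluster to an earlier one. We write $B$ for the set of backward edges and $z(B)$ for the total flow on them.

**Lemma 2 (Low-diameter partition).** *There is $\Gamma=O(\log^2m)$ such that, for any $t>0$, we can sample an ordered partition in expected time $\tilde O(m)$ satisfying:*

*(i) $d(u,v)\le t$ whenever $u$ and $v$ share a cluster;*

*(ii) $\Pr[e\in B]\le\Gamma\ell_e/t$ for every edge $e$.*

*Proof.* If $t<1$, use singleton clusters. Otherwise round $t$ down to an integer, which loses a factor of at most two.

Lemma 1.2 of [12] removes, in time $\tilde O(m)$, a random set of edges such that any two vertices in a strongly connected component of the remainder are within distance $t$ in $G$. Each edge is removed with probability $O(\ell_e\log^2n/t+n^{-10})$.

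The probability of removing some edge with $\ell_e/t<n^{-10}$ is $O(n^{-8}\log^2n)$. This is at most $1/2$, after padding with isolated vertices if $n$ is small. Repeat the procedure until no such edge is removed. The other removal probabilities at most double, and their additive term is absorbed. Finally, order the components topologically, so that every backward edge is a removed edge. ∎

In particular,
$$\mathbf E\,z(B)\le\Gamma A/t.\tag{2}$$
The next lemma is where rebalancing enters.

**Lemma 3 (Light prefixes).** *For every prefix $P$, the requests with exactly one endpoint in $P$ have mass at most $2z(B)$.*

*Proof.* Every edge entering $P$ is backward, so the flow of $z$ into $P$ is at most $z(B)$. Since $z$ is a circulation, the flow out of $P$ is the same. The route of each request in question enters or leaves $P$. ∎

### B. The construction

Let $t$ range over the powers of two from $1$ to $n\max_e\ell_e$, and define
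$$g_t(u,v)=\min\{t,(d(u,v)-t)_+\},\qquad D_t=\sum_{u,v}\lambda(u,v)g_t(u,v).$$
For $u\neq v$ we have $d(u,v)=1+\sum_tg_t(u,v)$. Thus
$$A=R+\sum_{u\ne v}\lambda(u,v)+\sum_tD_t,\tag{3}$$
and it remains to estimate each $D_t$. Algorithm 1 does so, given a guess $Y$ for $A$.

**Algorithm 1** Scale$(t,Y)$

1. Sample the partition of Lemma 2. Build a balanced binary tree whose leaves are $C_1,\dots,C_q$, in order. For each node $I$, build the subgraph $G_I$ induced by the clusters below it.
2. Call a request *separated* if its endpoints lie in different clusters. Compute the mass $S$ of the separated requests. If $S=0$, return $0$.
3. Set $\rho=10t/(\varepsilon^2Y)$. Draw $s=\lceil\rho S\rceil$ separated requests independently, in proportion to their rates.
4. For each drawn request $(u,v)$, let $I$ be the lowest common ancestor of its two clusters.
   - *Local search:* run Dijkstra's algorithm from $u$ in $G_I$. If $v$ is within distance $t$, then $g_t(u,v)=0$.
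   - *Global search:* otherwise, run Dijkstra's algorithm in $G$ to obtain $g_t(u,v)$.
5. Return $X_t$, defined as $S/s$ times the sum of the values obtained.

Steps 2 and 3 do not require listing the requests. Sort the support of each $\beta_j$ by cluster and store its prefix sums. The separated mass associated with a pair $(j,u)$ is $\alpha_j(u)$ times the sum of $\beta_j$ outside the cluster of $u$. After $\tilde O(M)$ preprocessing, we can draw $(j,u)$ and then $v$ by binary search.

### C. Analysis

**Lemma 4 (Accuracy).** *$\mathbf EX_t=D_t$ and $\operatorname{Var}X_t\le\varepsilon^2YD_t/10$.*

*Proof.* Condition on the partition. By Lemma 2(i), $g_t$ vanishes on requests that are not separated. Step 4 evaluates $g_t$ exactly, so the mean is $D_t$. Since $g_t\le t$, the variance is at most
$$\frac Ss\sum_{u,v}\lambda(u,v)g_t(u,v)^2\le\frac{tD_t}{\rho}=\frac{\varepsilon^2YD_t}{10}.$$
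The conditional mean does not depend on the partition, so both statements also hold unconditionally. ∎

**Lemma 5 (Running time).** *Algorithm 1 takes expected time $\tilde O\big(M+m+mA/(\varepsilon^2Y)\big)$.*

*Proof.* Condition on the partition. A set of separated requests of mass $\mu$ receives $s\mu/S\le\rho\mu+1$ draws in expectation.

Consider first the local searches. Every request assigned to a node $I$ has exactly one endpoint in the prefix that ends with the left child of $I$. By Lemma 3, the expected number of searches in $G_I$ is at most $2\rho z(B)+1$. The graphs $G_I$ on one level of the tree are disjoint, and there are $O(\log n)$ levels. All local searches together therefore take expected time $\tilde O\big(m(1+\rho z(B))\big)$.

Next consider the global searches. Suppose that the fixed shortest route of a request has no backward edge. Cluster indices never decrease along it, so it stays inside $G_I$. The local search then succeeds unless $d(u,v)>t$.

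Requests whose routes contain a backward edge have mass at most $z(B)$. Requests with $d(u,v)>t$ have mass at most $A/t$. The expected number of global searches is thus at most $\rho(z(B)+A/t)+1$, and each takes time $\tilde O(m)$.

Now take the expectation over the partition using (2), and note that $\rho A/t=10A/(\varepsilon^2Y)$. ∎

We can now prove the main result.

**Theorem 1 (Cost for fixed travel times).** *Let the travel times be real numbers in $[1,m^{O(1)}]$. With high probability, $A(\ell)$ can be estimated within a factor $1\pm\varepsilon$ in time $\tilde O(M+m/\varepsilon^2)+m^{1+o(1)}$. The last term is not needed if arrivals equal departures at every vertex.*

*Proof.* Rounding the lengths up to multiples of $\varepsilon$ changes $A$ by a factor of at most $1+\varepsilon$. After scaling, and adjusting $\varepsilon$ by a constant, we may assume that they are integers. Compute $R$ using [7]. If arrivals equal departures everywhere, then $R=0$.

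A *trial* with guess $Y$ runs Algorithm 1 independently for every $t$ and substitutes $X_t$ for $D_t$ in (3). By Lemma 4, its result $X$ has mean $A$ and variance at most $\varepsilon^2YA/10$. By Chebyshev's inequality, with probability at least $0.9$,
$$|X-A|\le\varepsilon\sqrt{YA}.\tag{4}$$

For $Y\ge A/8$, Lemma 5 bounds the expected time of a trial by a known quantity $\tilde O(M+m/\varepsilon^2)$. Abort any trial that takes ten times longer, and let it return $0$. A trial with $Y\ge A/8$ still satisfies (4) with probability at least $0.8$. The median of $O(\log m)$ trials then satisfies (4) with high probability.

Start from $Y=2\Lambda n\max_e\ell_e\ge A$, and halve $Y$ until the median is at least $2Y$. Since $A\ge1$, we may give up when $Y<1/8$, so there are $O(\log m)$ guesses.

Assume that (4) holds for the median at every guess $Y\ge A/8$. If $Y\ge A$, the median is at most $(1+\varepsilon)Y$, and the search continues. If $A/8<Y\le A/4$, the median is at least $7A/8\ge2Y$, and the search stops. It therefore stops with $A/8<Y<A$, and by (4) the final median is within $\varepsilon A$ of $A$. ∎

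## V. AMoD with Congestion

We first record some consequences of (1). For $x'\ge x$,
$$\pi_e(x)\le\pi_e(x')\le\Big(\frac{x'+\kappa_e}{x+\kappa_e}\Big)^b\pi_e(x).\tag{5}$$
Hence $F(sx)\le s^{b+1}F(x)$ for $s\ge1$. Differentiating at $s=1$ gives $\langle\pi(x),x\rangle\le(b+1)F(x)$.

Define $H(x)=\langle\pi(x),x\rangle-F(x)$. This function is nondecreasing in each coordinate, and $0\le H\le bF$. If $x^*$ is an optimal AMoD flow, convexity gives, for every $x\ge0$,
$$\mathrm{OPT}\ge\langle\pi(x),x^*\rangle-H(x)\ge A(\pi(x))-H(x).\tag{6}$$

Theorem 1 already lets us check the quality of a solution, whatever the capacities.

**Corollary 1 (Fast certification).** *Given the polynomially bounded link flows $x$ of an AMoD flow, the Frank-Wolfe gap $\langle\pi(x),x\rangle-A(\pi(x))$ can be estimated within $\pm\varepsilon F(x)$, with the time and probability bounds of Theorem 1. This gap is an upper bound on $F(x)-\mathrm{OPT}$.*

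*Proof.* Apply Theorem 1, noting that $A(\pi(x))\le\langle\pi(x),x\rangle\le(b+1)F(x)$. The second statement is (6). ∎

### A. The construction

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$, and let $C_0$ be a sufficiently large constant. Set
$$\eta=\frac{\delta^2}{C_0\,\omega\ln m},\qquad T=\Big\lceil\frac{\ln(1/\delta)}{\eta}\Big\rceil,\qquad \sigma=1-(1-\eta)^T\ge1-\delta.$$
The weights $q_k=\eta(1-\eta)^{T-1-k}/\sigma$, for $0\le k<T$, sum to one. Ties between shortest paths are broken by a fixed deterministic implementation of Dijkstra's algorithm.

**Algorithm 2** SampledAssignment

1. Set $\hat x^0=0$. For $k=0,\dots,T-1$:
   - Put $\check x^k=(\hat x^k-\delta\kappa)_+/(1+\delta)$, $\;p^k=\pi(\check x^k)$ and $\ell^k=\lceil p^k/\delta\rceil$.
   - Compute an optimal rebalancing flow $w^k$ for $\ell^k$.
   - Draw one request in proportion to its rate, and find its shortest path $P^k$ under $\ell^k$.
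   - Put $\hat x^{k+1}=(1-\eta)\hat x^k+\eta(\Lambda\mathbf 1_{P^k}+w^k)$.
2. Put $\bar p=\sum_kq_kp^k$ and $\bar H=\sum_kq_kH(\check x^k)$.
3. Estimate $A(\bar p)$ within $1\pm\delta$ by Theorem 1, and return the estimate minus $\bar H$.

The run also defines a *routing plan*. A passenger picks $k$ with probability $q_k$ and follows the shortest path under $\ell^k$. Empty vehicles follow $\sum_kq_kw^k$, which fulfils all rebalancing demands.

### B. Analysis

**Theorem 2 (Cost under congestion).** *Assume (1). Algorithm 2 runs in time $\tilde O(M)+\omega m^{1+o(1)}/\varepsilon^2$. With high probability, it returns a value within a factor $1\pm\varepsilon$ of OPT, and the flow induced by its routing plan costs at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* An optimal rebalancing flow for positive lengths is acyclic, so $w^k_e\le\Lambda$ and $\hat x_e^k\le2\Lambda$. By (5), all lengths are polynomially bounded. Each of the $\tilde O(\omega/\varepsilon^2)$ iterations therefore takes time $m^{1+o(1)}$.

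Let $y^k$ be the conditional expectation of $\Lambda\mathbf 1_{P^k}+w^k$ given the past. It is an optimal AMoD flow for $\ell^k$. Since $p^k\le\delta\ell^k\le(1+\delta)p^k$,
$$\langle p^k,y^k\rangle\le(1+\delta)A(p^k).$$
Define $x^0=0$ and $x^{k+1}=(1-\eta)x^k+\eta y^k$. The routing plan induces the AMoD flow $\bar x=x^T/\sigma$.

*The prices are accurate.* For fixed $k$ and $e$, the value $\hat x_e^k$ is a sum of terms in $[0,2\eta\Lambda]$ whose conditional means sum to $x^k_e$. Apply Lemma 1 with $a=\delta\kappa_e$, followed by a union bound. With high probability,
$$|\hat x^k_e-x^k_e|\le\delta(x^k_e+\kappa_e)\qquad\text{for all }k,e.$$
Assume this event. Then $\check x^k\le x^k$ and $\check x^k+\kappa\ge(1-2\delta)(x^k+\kappa)$. We also have $|x_e^{k+1}-x_e^k|\le2\eta\Lambda\le\delta\kappa_e$. By (5), for every $\zeta$ between $x^k$ and $x^{k+1}$, the vectors $\pi(\zeta)$, $\pi(x^k)$ and $p^k$ agree coordinatewise within factors $1\pm O(\delta)$.

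*The plan is near-optimal.* By the mean value theorem, for some such $\zeta$,
$$\frac{F(x^{k+1})-F(x^k)}{\eta}=\langle\pi(\zeta),y^k-x^k\rangle\le(1+O(\delta))A(p^k)-(1-O(\delta))\big(F(x^k)+H(x^k)\big).$$
Put $L_k=A(p^k)-H(\check x^k)$. By (6), $L_k\le\mathrm{OPT}$. Moreover $H(\check x^k)\le H(x^k)\le bF(x^k)$, and so $A(p^k)\le\mathrm{OPT}+bF(x^k)$. It follows that, for a constant $C$,
$$F(x^{k+1})\le(1-\eta)F(x^k)+\eta L_k+C\delta\eta\big(\mathrm{OPT}+F(x^k)\big).\tag{7}$$
Induction from $F(x^0)=0$ gives $F(x^k)\le\frac{1+C\delta}{1-C\delta}\mathrm{OPT}$ for all $k$. Hence
$$F(\bar x)\le\sigma^{-b-1}F(x^T)\le(1+O(\delta))\mathrm{OPT}.$$

*The returned value is accurate.* Unrolling (7), and using the feasibility of $\bar x$, we obtain
$$\sigma^{b+1}\mathrm{OPT}\le F(x^T)\le\sigma\Big(\sum_kq_kL_k+O(\delta)\mathrm{OPT}\Big).$$
Therefore
$$(1-O(\delta))\mathrm{OPT}\le\sum_kq_kL_k\le A(\bar p)-\bar H\le\mathrm{OPT}.$$
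The middle step is the concavity of $A$. The last step averages the first inequality of (6) over the points $\check x^k$. Finally, $A(\bar p)\le\mathrm{OPT}+\bar H=O(\mathrm{OPT})$, so Step 3 adds an error of $O(\delta)\mathrm{OPT}$. ∎

The routing plan can be constructed in the same way for TAP. It is Step 3 that needs rebalancing.

## VI. Compressing the Demand

We turn to a result that holds at every level of congestion. Here the demand is a list of distinct pairs $(u,v)$ with $u\neq v$. A *subdemand* $\lambda'$ assigns new nonnegative rates to some of these pairs, and has its own rebalancing requirements.

**Definition 3.** Two demands are *$(1+\varepsilon)$-equivalent* on $G$ if, for every AMoD flow $x$ of either one, the other has an AMoD flow $x'\le(1+\varepsilon)x$. Equivalence for TAP is defined in the same way with passenger flows.

Under (1), equivalent demands have optimal costs within a factor $(1+\varepsilon)^{b+1}$ of each other, for all capacities.

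### A. The construction

Group the requests into $O(\log m)$ classes, each with rates in an interval $[\mu,2\mu)$. View a class as an undirected, unweighted bipartite graph on $n$ origin copies and $n$ destination copies of the vertices.

Suppose that this graph has $h$ edges. Put $\Delta=h/(8n)$ and $\chi_0=1/(8\log_2(2n^2))$. Apply the following operations until neither is possible.

- Delete a vertex of degree less than $\Delta$.
- If the spectral sweep cut of a component has conductance less than $\chi_0$, delete the edges of that cut.

The first operation removes at most $h/4$ edges. For the second, charge the removed edges to the edge endpoints on the side of smaller volume, where volume means the sum of degrees. Each endpoint is charged at most $\chi_0$, at most $\log_2(2h)$ times. This operation thus also removes at most $h/4$ edges.

Call the remaining components *pieces*. They have minimum degree at least $\Delta$. By Cheeger's inequality, they have conductance at least $\chi=\chi_0^2/4$. Repeat the procedure on the removed edges. After $O(\log n)$ rounds every request lies in a piece, and each piece has its own parameters $\mu$ and $\Delta$.

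For a large constant $C_1$, set
$$Q=C_1m\ln m,\qquad L=\ln(\Lambda/\varepsilon),\qquad K=\varepsilon^{-2}\sqrt{8\Gamma LQ/\chi}.$$
Keep each request of a piece independently with probability $p=\min\{1,K/\Delta\}$, and divide its rate by $p$. This defines $\lambda'$. Each round of each class keeps at most $8Kn$ requests in expectation.

### B. Analysis

**Lemma 6 (Passenger cost is preserved).** *For sufficiently small $\varepsilon$, with high probability,*
$$|D_{\lambda'}(\ell)-D_\lambda(\ell)|\le O(\varepsilon)A_\lambda(\ell)$$
*holds simultaneously for all strongly connected networks on $V$ with at most $m$ edges and all $\ell\ge0$.*

*Proof.* Define the *grain* of a piece to be $2\mu\Delta/K$ if $p<1$, and $0$ otherwise. It bounds the new rate of any request that is kept at random.

A *pattern* is a set of the form $\{(u,v):d(u,v)>m/\varepsilon\}$, for some network with at most $m$ edges and integer lengths in $[0,2m/\varepsilon+1]$. There are $e^{O(m\log m)}$ patterns. By Lemma 1 and a union bound, the following hold with high probability.

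(a) In each piece, the mass at each vertex is preserved within a factor $1\pm2\varepsilon$.

(b) For each pattern $W$ and each $\theta>0$, the part $W_\theta$ of $W$ in pieces of grain at most $\theta$ satisfies
$$|\lambda'(W_\theta)-\lambda(W_\theta)|\le\varepsilon\lambda(W_\theta)+Q\theta/\varepsilon.$$

The individual failure probabilities are at most $2e^{-\varepsilon^2K/2}$ and $2e^{-Q}$, respectively. In (b) it suffices to consider the values of $\theta$ that occur as grains.

Now fix a network and lengths. By continuity and scaling, we may take the lengths to be positive integers. Write $A=A_\lambda(\ell)$. Let $N(t)$ and $N'(t)$ be the masses, under $\lambda$ and $\lambda'$, of the requests with $d>t$. We claim that for all $t>0$,
$$N'(t)\le(1+O(\varepsilon))N((1-2\varepsilon)t)+O(\varepsilon)N(t/4)+O\Big(\frac{\varepsilon A}{Lt}\Big),\tag{8}$$
and that the same holds with $N$ and $N'$ exchanged. Put $\theta=\varepsilon^2A/(LQt)$. We treat two kinds of pieces separately.

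*Pieces of grain at most $\theta$.* Cap the lengths at $2t$ and round them up to multiples of $\varepsilon t/m$. The pairs whose new distance exceeds $t$ form a pattern $W$ with
$$\{d>t\}\subseteq W\subseteq\{d>(1-\varepsilon)t\}.$$
Since $Q\theta/\varepsilon=\varepsilon A/(Lt)$, property (b) gives both forms of (8) for the union of these pieces.

*Pieces of grain greater than $\theta$.* By (2) and Lemma 3, there is an ordered partition whose clusters have diameter at most $\varepsilon t$, and whose prefixes are each crossed by $\lambda$-mass at most $w=2\Gamma A/(\varepsilon t)$.

Fix a piece. Choose a median cluster, so that at most half of the volume of the piece lies before it and at most half lies after it. Call the vertices of the piece outside this cluster *outliers*. By the conductance bound, the volume on each side is at most $w/(\mu\chi)$. The number of outliers is therefore at most
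$$\frac{2w}{\mu\chi\Delta}\le\frac{4w}{\chi\theta K}=\varepsilon K.$$

Let $\lambda(u)\ge\mu\Delta$ be the original mass at $u$ in this piece. Under either demand, the requests joining an outlier $u$ to other outliers have mass at most $\varepsilon K\cdot2\mu\Delta/K\le2\varepsilon\lambda(u)$.

Choose a vertex $c$ in the median cluster. For an outlier $u$, put $r(u)=d(u,c)$ if $u$ is an origin, and $r(u)=d(c,u)$ if it is a destination. The triangle inequality gives three facts.

- A request with no outlying endpoint has distance at most $\varepsilon t$.
- A request with exactly one outlying endpoint $u$ has distance within $\varepsilon t$ of $r(u)$.
- A request with two outlying endpoints and distance greater than $t$ has an endpoint with $r>t/2$.

Let $Z(s)$ be the sum of $\lambda(u)$ over the outliers with $r(u)>s$. Let $\tilde N$ be either $N$ or $N'$, restricted to the piece. The three facts and (a) imply
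$$\tilde N(t)\le(1+2\varepsilon)Z((1-\varepsilon)t)+2\varepsilon Z(t/2),\qquad (1-4\varepsilon)Z(s)\le\tilde N(s-\varepsilon t).$$
Apply the first inequality to one demand and the second to the other. This gives both forms of (8) for the piece, without the additive term. Summing over the pieces proves the claim.

Finally, $D_\lambda=\int_0^\infty N(t)\,dt$, and likewise for $\lambda'$. The original rates are at least $1$, so no request has distance greater than $A$. By (a), the range $t<\varepsilon A/\Lambda$ contributes $O(\varepsilon)A$ to either integral. Over the remaining range, $\int dt/t=L$. Integrating (8) gives
$$D_{\lambda'}\le(1+O(\varepsilon))D_\lambda+O(\varepsilon)A,$$
and the same bound holds with the two demands exchanged. The lemma follows because $D_\lambda\le A$. ∎

**Theorem 3 (Demand compression).** *Given a list of requests on $n$ vertices with polynomially bounded integer rates, and $m\ge n$, we can find in randomized polynomial time a subdemand with the following properties, with high probability. It has $\tilde O(n\sqrt m/\varepsilon^2)$ requests, and it is $(1+\varepsilon)$-equivalent to the original demand on every strongly connected network on these vertices with at most $m$ edges.*

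*Proof.* Run the construction with a small constant multiple of $\varepsilon$. The size bound follows from Lemma 1.

For a potential $\psi:V\to\mathbb R$, put $\ell^\psi_{uv}=\ell_{uv}+\psi_u-\psi_v$. Minimum-cost flow duality gives, for any demand,
$$A_\lambda(\ell)=\max\{D_\lambda(\ell^\psi):\ell^\psi\ge0\}.$$
Also $A_\lambda(\ell^\psi)=A_\lambda(\ell)$, because AMoD flows are circulations. Applying Lemma 6 to every $\ell^\psi\ge0$ shows that $A_\lambda(\ell)$ and $A_{\lambda'}(\ell)$ are within a factor $1+\varepsilon$ of each other, for all $\ell\ge0$.

Let $x$ be an AMoD flow for $\lambda$, and suppose that $(1+\varepsilon)x$ dominates no AMoD flow for $\lambda'$. The vectors that dominate such a flow form an upward-closed polyhedron. Separating $(1+\varepsilon)x$ from it yields $\ell\ge0$ with
$$A_{\lambda'}(\ell)>(1+\varepsilon)\langle\ell,x\rangle\ge(1+\varepsilon)A_\lambda(\ell),$$
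a contradiction. The other direction is symmetric. ∎

## VII. Comparison with TAP

The Orthogonal Vectors problem asks whether two sets $U,W$ of $N$ Boolean vectors contain an orthogonal pair $u\in U$, $w\in W$. The conjecture states that for every $\gamma>0$ there is a constant $c_0$ such that no randomized algorithm solves it in dimension $c_0\log N$ in time $O(N^{2-\gamma})$. It follows from the randomized Strong Exponential Time Hypothesis [18]. We adapt the standard reduction to graph diameter [19].

**Theorem 4 (The TAP cost is hard to estimate).** *Assume the Orthogonal Vectors conjecture, and let $c,\gamma>0$. No randomized algorithm approximates the optimal TAP cost of product-form demands within a factor $m^c$ in time $O((m+M)^{2-\gamma})$. This holds both for fixed travel times and for BPR costs with $\omega=1$.*

*Proof.* Create a vertex for each vector and each coordinate. Add a unit-length edge from $u\in U$ to coordinate $j$ when $u_j=1$, and from $j$ to $w\in W$ when $w_j=1$. Join one further vertex to all others, in both directions, by edges of length $\lceil N^{2c+3}\rceil$. Send one unit from every $u\in U$ to every $w\in W$. Then $m=O(N\log N)$ and $M=2N$. In the BPR case, use these lengths as free-flow times, with capacities $N^2$ and no exogenous traffic.

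If there is no orthogonal pair, every request has a route of two unit edges, and the optimal cost is at most $2.3N^2$. Otherwise some request must use a long edge, and the cost is at least $N^{2c+3}$. For large $N$ the ratio exceeds $m^{2c}$, so the approximation distinguishes the two cases. ∎

Since $D=A-R$, the same instances show that computing $A$ *exactly* takes time $m^{2-o(1)}$ under the conjecture. Approximation is thus essential in Theorem 1.

**Theorem 5 (Limits of compression).**

*(i) There are TAP instances with $O(n)$ vertices, $O(n)$ edges and $n^2$ requests in which no subdemand that omits a request is equivalent to the demand within any finite factor.*

*(ii) For $n\le m\le n^2$, there are AMoD instances with $O(n)$ vertices and $O(m)$ edges in which every $1.1$-equivalent subdemand has at least $n\sqrt m/3$ requests.*

*Proof.* (i) Take $n$ origins, $n$ destinations and all $n^2$ unit requests. Join two hubs to all these vertices in both directions. Suppose that $(u,v)$ is omitted. Give length $0$ to the following edges, and length $1$ to the rest:

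- from each origin other than $u$ to the first hub, and from that hub to every destination;
- from $u$ to the second hub, and from that hub to each destination other than $v$.

Only $(u,v)$ has positive distance. Hence $D_{\lambda'}=0<D_\lambda$, which rules out equivalence.

(ii) Let $q=\lceil\sqrt m\,\rceil$. All roads are two-way, with symmetric lengths. Take a complete bipartite *core* on $u_1,\dots,u_q$ and $v_1,\dots,v_q$. Add $\lceil n/q\rceil$ groups. Each group has a hub and a copy of every core vertex, and each copy is joined to its original and to the hub. Within each group, place unit requests in both directions between the copies of $u_i$ and $v_j$, for all $i,j$. This demand needs no rebalancing.

Fix a group. Let $J$ be the set of pairs $(i,j)$ for which $\lambda'$ keeps a request of this group. Give length $0$ to the edges between this group and the core, and to the hub edges of all other groups. Give length $2$ to all other edges outside the core. Let $\ell^1$ give every core edge length $1$. Let $\ell^2$ give the core edges in $J$ length $1$ and the others length $2$. Then
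$$A_\lambda(\ell^2)/A_\lambda(\ell^1)=2-|J|/q^2.$$

The passenger cost $D'$ of $\lambda'$ is the same under both lengths. Its rebalancing costs satisfy $R'(\ell^2)\le D'$, since vehicles can retrace their routes. They also satisfy $R'(\ell^2)\le2R'(\ell^1)$, since $\ell^2\le2\ell^1$. Combining these bounds with weights $1/3$ and $2/3$ gives $A_{\lambda'}(\ell^2)\le\frac43A_{\lambda'}(\ell^1)$.

Equivalence therefore forces $2-|J|/q^2\le\frac43(1.1)^2$, so $|J|\ge q^2/3$. Summing over the groups completes the proof. ∎

## VIII. Discussion and Future Work

A reduction from AMoD to TAP gives access to good practical solvers, but it discards the fact that the vehicles circulate. We have shown that this fact makes the optimal cost easier to estimate and the demand easier to compress. Our guarantees are asymptotic, and the algorithms have not been tested experimentally.

Three questions remain open. First, we do not know whether the factor $\omega$ in Theorem 2 can be removed, although Corollary 1 and Theorem 3 do not need it. Second, Theorem 4 uses product-form demand. Our algorithms also handle explicit request lists, and a matching TAP lower bound for that format would complete the separation. Third, the networks in Theorem 5(ii) contain a dense core, so planar road networks may admit much smaller equivalent demands.

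## References

[1] K. Solovey, M. Salazar, M. Pavone. Scalable and congestion-aware routing for autonomous mobility-on-demand via Frank-Wolfe optimization. *RSS*, 2019.

[2] M. Pavone, S. L. Smith, E. Frazzoli, D. Rus. Robotic load balancing for mobility-on-demand systems. *Int. J. Robotics Research*, 2012.

[3] F. Rossi, R. Zhang, Y. Hindy, M. Pavone. Routing autonomous vehicles in congested transportation networks: Structural properties and coordination algorithms. *Autonomous Robots*, 2018.

[4] V. Buchhold, P. Sanders, D. Wagner. Real-time traffic assignment using fast queries in customizable contraction hierarchies. *SEA*, 2018.

[5] A. Mądry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. *STOC*, 2010.

[6] L. Chen, A. Graur, A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

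[7] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[8] P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.

[9] S. Chechik, E. Cohen, H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. *APPROX/RANDOM*, 2015.

[10] M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.

[11] M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. *FOCS*, 2022.

[12] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

[13] W. B. Powell, Y. Sheffi. The convergence of equilibrium algorithms with predetermined step sizes. *Transportation Science*, 1982.

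[14] M. D. Grigoriadis, L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[15] D. A. Spielman, S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Computing*, 2011.

[16] A. A. Benczúr, D. R. Karger. Approximating $s$–$t$ minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.

[17] R. Cen, Y. Cheng, D. Panigrahi, K. Sun. Sparsification of directed graphs via cut balance. *ICALP*, 2021.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

[19] L. Roditty, V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. *STOC*, 2013.
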